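# How Much Does the Network Slow Down Decentralized SGD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized SGD replaces global averaging with averaging between neighbors. Its standard guarantees degrade with the spectral gap of the network. When the machines share an objective, however, it has been unknown how much of this degradation is real. (1) For a shared smooth convex objective, we prove a guarantee for every network that involves no spectral gap. (2) We prove matching lower bounds, at every horizon on rings, tori and expanders, and on every fixed network under explicit conditions on the horizon. Linear speedup with $M$ machines takes $\Theta(M^5)$ steps on a ring and $\Theta(M^3)$ on a three-dimensional torus, and no bounded-degree network does better. These step counts are also exact for non-convex objectives. (3) For heterogeneous objectives, we give matching bounds showing that the spectral gap *is* needed.

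## 1 Introduction

When many machines train one model, averaging across all of them can cost more than computing the gradients. In decentralized SGD (D-SGD) [7], each of $M$ machines takes a stochastic gradient step and then averages only with its neighbors. The hope is that after $T$ steps the error is of order $1/\sqrt{MT}$, as it would be with global averaging.

How large must $T$ be for this to happen? The standard analysis [6] answers in terms of the spectral gap, and on a ring it asks for $T\gtrsim M^7$. Such guarantees are used to rank networks and to design new ones [11, 17]. Yet in experiments the gap often predicts performance poorly [8, 14], and a comparison of upper bounds cannot tell us which network is better. Is a ring really worse than an expander? Could a well-designed sparse network be as good as the complete graph?

These questions call for lower bounds, and quadratics cannot supply them. On a shared quadratic, the average of the iterates follows SGD with variance $\sigma^2/M$ *whatever the network*, as Woodworth et al. [15] observed for local SGD.

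### Our contributions

Section 3 gives a **guarantee with no spectral gap**, valid for any fixed or time-varying network. It depends only on collision probabilities of random walks.

Section 4 shows that **this guarantee is tight up to universal constants**. On vertex-transitive networks and bounded-degree expanders this holds for all parameter values, and neither decaying stepsizes nor a different averaging scheme helps. On an arbitrary fixed network it holds once the horizon is long enough.

Section 5 gives the **exact rate for heterogeneous objectives**, again for long enough horizons. It also shows that our step counts for linear speedup **remain exact without convexity**.

## 2 Preliminaries

Machine $i$ holds a convex, $H$-smooth function $F_i$ on $\mathbb R^d$. The objective $F=\frac1M\sum_iF_i$ has a minimizer with $|x^*|\le B$. The problem is *homogeneous* if all $F_i$ equal $F$. In the *heterogeneous* case we assume $\frac1M\sum_i|\nabla F_i(x^*)|^2\le\zeta^2$.

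A *network* is a sequence $(W_t)_{t\in\mathbb Z}$ of doubly stochastic $M\times M$ matrices. It is *fixed* if $W_t\equiv W$. Matrices with negative index serve only to simplify notation. D-SGD starts at $x_0^i=0$ and updates
$$x_{t+1}^i=\sum_j(W_t)_{ij}\Big(x_t^j-\eta_t\big(\nabla F_j(x_t^j)+\xi_t^j\big)\Big).$$
Given the past, the $\xi_t^j$ are independent and centered, with $\mathbb E|\xi_t^j|^2\le\sigma^2$. A bar over an iterate denotes the average over machines. Unless stated otherwise, the stepsize is a constant $\eta$ and the output is $\hat x=\frac1T\sum_{t=0}^{T-1}\bar x_t$. The worst-case error is
$$\epsilon=\inf_{0\le\eta\le1/H}\ \sup_{\text{instances}}\ \mathbb EF(\hat x)-F^*,$$
written $\epsilon_{\rm hom}$ or $\epsilon_{\rm het}$ according to the class. The letters $c,C$ denote positive universal constants.

**Network quantities.** Let $\Phi_{t,k}=W_{t-1}\cdots W_{t-k}$, and for $\tau\in(0,1]$ define
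$$r_{t,i}(k)=\sum_j(\Phi_{t,k})_{ij}^2,\qquad \pi_{t,i}(\tau)=\sum_{k\ge1}\tau(1-\tau)^{k-1}r_{t,i}(k).$$
Thus $r_{t,i}(k)\in[1/M,1]$ is the probability that two independent $k$-step walks from machine $i$ end at the same machine. It is non-increasing in $k$, because $\|W_t\|_{\rm op}\le1$.

Let $\bar\pi(\tau)$ be the mean of $\pi_{t,i}(\tau)$ over all $i$ and $0\le t<T$. Let $\underline\pi(\tau)$ be the largest number such that, at each of these times, at least half of the machines have $\pi_{t,i}(\tau)\ge\underline\pi(\tau)$. Our rates take the form
$$\mathcal R(\pi)=\min\Big\{HB^2,\ \inf_{0<\eta\le1/H}\Big[\frac{B^2}{\eta T}+\eta\sigma^2\pi(\eta H)\Big]\Big\}.$$
With $J=\frac1M\mathbf 1\mathbf 1^\top$, we also use
$$\beta=\sum_{k\ge1}\sup_t\|\Phi_{t,k}-J\|_{\rm op},\qquad \Gamma=\frac1M\sum_{k\ge1}\sup_t\|\Phi_{t,k}-J\|_F^2 .$$
For a fixed symmetric $W$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_M$, the absolute spectral gap is $1/(1+\beta)$, and $\Gamma=\frac1M\sum_{j\ge2}\lambda_j^2/(1-\lambda_j^2)$.

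**An alternative viewpoint: transient time.** Take $H=B=\sigma=1$ and fix a large constant $C_0$. The *transient time* is the horizon after which the error stays below $C_0/\sqrt{MT}$.

| Network | Transient time, standard analysis | $\epsilon_{\rm hom}\asymp(MT)^{-1/2}+\cdots$ | Exact transient time |
|---|---|---|---|
| Ring | $O(M^7)$ | $T^{-3/5}$ | $\Theta(M^5)$ |
| 2D torus | $O(M^5)$ | $T^{-2/3}\log^{1/3}(2T)$ | $\Theta(M^3\log^2M)$ |
| 3D torus | $O(M^{13/3})$ | $T^{-2/3}$ | $\Theta(M^3)$ |
| One-peer exponential | $O(M^3\log^2M)$ | $T^{-2/3}$ | $\Theta(M^3)$ |
| Bounded-degree expander | $O(M^3)$ | $T^{-2/3}$ | $\Theta(M^3)$ |
| Complete graph | $O(M)$ | $T^{-1}$ | $\Theta(M)$ |

*Table 1: Homogeneous D-SGD with $H=B=\sigma=1$. The second column follows [3, 6, 17]. The last two are derived in Appendix A.*

**Existing analysis of D-SGD.** Koloskova et al. [6] bound the error in terms of the spectral gap. Neglia et al. [8] and Takezawa et al. [12] give upper bounds that use the whole spectrum. The quantity $\Gamma$ is the steady-state disagreement of noisy consensus [16], whose behavior on tori is well known [1].

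For fixed symmetric networks, $1/\bar\pi$ is the *effective number of neighbors* of Vogels et al. [14]. They derive it from a quadratic model and prove a strongly convex guarantee under a network-dependent stepsize restriction. Versini et al. [13] describe the stationary distribution of D-SGD for small stepsizes.

The lower bounds for D-SGD that we know of [6, 10, 18] use strongly convex quadratics. They therefore need either heterogeneity or an error measured on individual machines. The exception is local SGD, where each $W_t$ is $I$ or $J$. There, Woodworth et al. [15] proved a lower bound by combining a noise-induced bias with a slowly converging coordinate, and Glasgow et al. [4] made it tight.

## 3 Good News: A Guarantee with No Spectral Gap

**Theorem 1.** *For every network, every homogeneous instance and every $0<\eta\le1/H$,*
$$\frac1{MT}\sum_{t<T}\sum_i\mathbb EF(x_t^i)-F^*\le\frac{B^2}{2\eta T}+\frac{\eta\sigma^2}2\,\bar\pi(\eta H).$$
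*In particular, $\epsilon_{\rm hom}\le\frac12\mathcal R(\bar\pi)$.*

The proof is in Appendix B. Like Vogels et al. [14], we measure distance in a norm that discounts whatever future averaging will remove. We never bound the disagreement between machines, so the network places no restriction on the stepsize.

**Comparison with existing bounds.** The theorem says that a machine benefits from the machines that a walk reaches in about $1/(\eta H)$ steps, whether or not the whole network has mixed. On a ring, even the bound based on $\Gamma$ (Theorem 4 below) contains $M^2/T+(M/T^2)^{1/3}$, which grows with $M$. Theorem 1 replaces this by $T^{-3/5}$. For local SGD with $K$ steps per round, $\bar\pi(\tau)\le\min\{1,\frac1M+K\tau\}$, which recovers the convex guarantee of [15].

## 4 Bad News: The Remaining Network Term Is Unavoidable

One might hope that the term $\eta\sigma^2\bar\pi$ reflects only fluctuations, which averaging or a decaying stepsize would remove. The next theorem rules this out.

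**Theorem 2.** *For every network and all $H,B,\sigma,T$, there is a homogeneous instance on $\mathbb R^3$ with the following property. For all deterministic stepsizes $1/H\ge\eta_0\ge\dots\ge\eta_{T-1}\ge0$ and all deterministic weights $\alpha_t\ge0$ summing to one,*
$$\mathbb EF\Big(\sum_{t=0}^T\alpha_t\bar x_t\Big)-F^*\ge c\,\mathcal R(\underline\pi).$$

Appendix C contains the proof. As in [15], a slow quadratic coordinate penalizes small stepsizes and a bias penalizes large ones. Our bias comes from a convex valley that narrows toward the minimizer. A machine displaced across the valley is pushed toward its wide end, with a force proportional to the *squared* displacement. This resembles the drift of noisy SGD toward flat regions [2]. All pushes point the same way, so averaging cannot cancel them, and they are undone too slowly for later small steps to help.

Theorems 1 and 2 match whenever $\underline\pi\asymp\bar\pi$. This covers Table 1 and every fixed vertex-transitive network. In an irregular network, a few poorly connected machines can make the mean much larger than the median. Once their pushes have had time to spread, the mean is the right quantity.

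**Theorem 3.** *Consider any fixed network and any $T\ge M\beta$. If $\sigma\le HB$, or if $\mathcal R(\bar\pi)\le HB^2/M$, then*
$$c\,\mathcal R(\bar\pi)\le\epsilon_{\rm hom}\le\tfrac12\mathcal R(\bar\pi).$$

Theorem 2 also limits what network design can achieve.

**Corollary 1.** *If every row of every $W_t$ has at most $k$ nonzero entries, then*
$$\epsilon_{\rm hom}\ge c\min\Big\{HB^2,\Big(\frac{H\sigma^2B^4}{kT^2}\Big)^{1/3}\Big\},$$
*and the transient time is $\Omega(M^3/k^2)$.*

The 3D torus is therefore optimal among bounded-degree networks, including time-varying ones, although its spectral gap is only of order $M^{-2/3}$.

**Comparison with minibatch SGD.** On an undirected graph of diameter $D$, gradients can be summed exactly along a spanning tree in $O(D)$ rounds. Minibatch SGD run this way has error $O(D/T+1/\sqrt{MT})$ [3]. Its transient time is $O(M^3)$ on a ring and $O(M\log^2M)$ on an expander. D-SGD is thus provably slower than this baseline on both.

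Monotonicity cannot be dropped from Theorem 2. On an expander, taking a nonzero step once every $k=O(\log M)$ rounds amounts to D-SGD with $W^k$, for which $\bar\pi\le2/M$. Theorem 1 then gives error $O(k/T+\sqrt{k/(MT)})$, which beats $T^{-2/3}$ at $T=M^2$.

## 5 More Bad News: Heterogeneous and Non-Convex Objectives

When the $F_i$ differ, information must cross the whole network, and the spectral gap returns. Define
$$\mathcal U_\zeta=\frac{(1+\beta)HB^2}T+\frac{\sigma B}{\sqrt{MT}}+\Big(\frac{HB^4(\Gamma\sigma^2+\beta^2\zeta^2)}{T^2}\Big)^{1/3}.$$

**Theorem 4.** *For every network with $\beta<\infty$, $\epsilon_{\rm het}\le C\,\mathcal U_\zeta$. For every fixed symmetric network with $|\lambda_M|\le\lambda_2<1$, if $\mathcal U_\zeta\le HB^2/M$, then $\epsilon_{\rm het}\ge c\,\mathcal U_\zeta$.*

The eigenvalue condition holds for every connected, symmetric, lazy network. With $\zeta=1$ and $\beta\ge1$, the transient time is $\Theta(M^3\beta^4)$, which is $\Theta(M^{11})$ on a ring.

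Now let the machines share an $H$-smooth, possibly non-convex $F$ with $F(0)-\inf F\le HB^2$. Define $\epsilon_{\rm nc}$ like $\epsilon_{\rm hom}$, using the criterion $\frac1{HT}\sum_{t<T}\mathbb E|\nabla F(\bar x_t)|^2$.

**Theorem 5.** *For every network with $\beta<\infty$, $c\,\mathcal R(\underline\pi)\le\epsilon_{\rm nc}\le C\,\mathcal U_0$. Consequently, the transient times in the last column of Table 1 are also exact for non-convex objectives.*

Both theorems are proved in Appendix D. Their upper bounds follow the argument of [6, 7], with the noise tracked through the whole spectrum as in [8, 12], and we claim no novelty for them. Our contribution is the lower bounds.

## 6 Future work

Our bounds leave two gaps for convex objectives. For highly irregular networks outside the conditions of Theorem 3, we only place the homogeneous error between $c\,\mathcal R(\underline\pi)$ and $\mathcal R(\bar\pi)$. The heterogeneous lower bound applies only to errors below $HB^2/M$. For non-convex objectives, we determine the transient times in Table 1 but not the error at every horizon.

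The hard instances in Theorems 3 and 4 depend on the stepsize, and it would be interesting to find a single instance, as in Theorem 2. Finally, acceleration and minibatching can shorten the transient time substantially [5]. Do gradient tracking and exact diffusion, which correct only for heterogeneity, obey the lower bound of Theorem 2?

## A Derivation of Table 1 and Corollary 1

**Sparse networks.** If rows have at most $k$ nonzero entries, Cauchy–Schwarz gives $r_{t,i}(1)\ge1/k$. Hence $\underline\pi(\tau)\ge\tau/k$, and Corollary 1 follows from Theorem 2 by minimizing over $\eta$.

**Tori.** Let $W$ be the lazy simple random walk on $(\mathbb Z/L\mathbb Z)^q$, with $q\le3$ and $M=L^q$. Its eigenvalues are nonnegative and satisfy $1-\lambda_j\asymp|j|^2/L^2$ for integer $j\in(-L/2,L/2]^q$. By symmetry,
$$r_{t,i}(k)=\frac1M\sum_j\lambda_j^{2k}\asymp\frac1M+k^{-q/2}.$$
Thus $\pi_{t,i}(\tau)\asymp\frac1M+\varphi(\tau)$, where $\varphi(\tau)=\sqrt\tau,\ \tau\log(2/\tau),\ \tau$ for $q=1,2,3$. Also $\beta=O(M^{2/q})$, and $\Gamma=O(M),\ O(\log M),\ O(1)$ respectively.

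**Expanders.** Here $W$ is symmetric, has $O(1)$ nonzero entries per row, and $\lambda=\|W-J\|_{\rm op}$ is bounded away from one. Then $r_{t,i}(k)\le\frac1M+\lambda^{2k}$ and $r_{t,i}(1)=\Omega(1)$. So $\varphi(\tau)=\tau$ and $\beta,\Gamma=O(1)$.

**One-peer exponential network.** Here $M=2^q$ and $W_t=\frac12(I+S^{2^{t\bmod q}})$, with $S$ the cyclic shift. Uniqueness of binary expansions gives $r_{t,i}(k)=\max\{2^{-k},1/M\}$. So $\varphi(\tau)=\tau$, $\beta\le q$ and $\Gamma\le1$.

For the complete graph, $\varphi=\beta=\Gamma=0$. In each case, minimizing $\frac1{\eta T}+\frac\eta M+\eta\varphi(\eta)$ over $\eta\le1$ gives the third column, and comparison with $(MT)^{-1/2}$ gives the fourth.

Finally, $\mathcal U_0=O((MT)^{-1/2})$ once $T\ge M(1+\beta)^2+M^3\Gamma^2$. In every row this threshold is at most a constant times the last column. The second claim of Theorem 5 therefore follows from the first.

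## B Proof of Theorem 1

For arrays with one row per machine, write $\langle X,Y\rangle=\frac1M\operatorname{tr}(X^\top Y)$, $\|X\|^2=\langle X,X\rangle$ and $\|X\|_A^2=\langle X,AX\rangle$. Let $\Delta_t$ have rows $x_t^i-x^*$, and let $G_t$ have rows $\nabla F_i(x_t^i)$.

Put $\tau=\eta H$. Starting from $Q_T=0$, define backwards
$$P_t=W_t^\top Q_{t+1}W_t,\qquad Q_t=\tau I+(1-\tau)P_t=P_t+\tau(I-P_t).$$
By induction, $0\preceq P_t,Q_t\preceq I$. Since $\Delta_{t+1}=W_t(\Delta_t-\eta G_t-\eta\xi_t)$ and the noises are conditionally independent,
$$\mathbb E\|\Delta_{t+1}\|_{Q_{t+1}}^2\le\mathbb E\|\Delta_t-\eta G_t\|_{P_t}^2+\frac{\eta^2\sigma^2}M\operatorname{tr}P_t .$$
Dropping the index $t$,
$$\begin{aligned}\|\Delta-\eta G\|_P^2-\|\Delta\|_Q^2&=-2\eta\langle G,\Delta\rangle+2\eta\langle G,(I-P)\Delta\rangle-\tau\|\Delta\|_{I-P}^2+\eta^2\|G\|_P^2\\&\le-2\eta\langle G,\Delta\rangle+\frac{\eta^2}\tau\|G\|_{I-P}^2+\eta^2\|G\|_P^2\\&\le-2\eta\Big(\langle G,\Delta\rangle-\frac1{2H}\|G\|^2\Big)\le-\frac{2\eta}M\sum_i\big(F(x^i)-F^*\big).\end{aligned}$$
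The three inequalities use, in order, Young's inequality, $\tau\le1$, and the standard bound $F(x)-F^*\le\nabla F(x)\cdot(x-x^*)-\frac1{2H}|\nabla F(x)|^2$ for smooth convex functions.

Unrolling the definition gives
$$P_t=\sum_{k=1}^{T-1-t}\tau(1-\tau)^{k-1}\Phi_{t+k,k}^\top\Phi_{t+k,k},$$
so $\sum_{t<T}\operatorname{tr}P_t\le MT\bar\pi(\tau)$. Summing over $t$ and using $\|\Delta_0\|_{Q_0}^2\le B^2$ proves the first claim. The second follows from convexity, since $\eta=0$ has error at most $HB^2/2$. ∎

## C Proofs from Section 4

Throughout, $h=H/2$ and $\theta_t=h\eta_t\le1/2$. Given a target error $0<E\le HB^2$, set
$$\eta_*=\frac{8B^2}{ET},\qquad\Lambda=h\eta_*T=\frac{4HB^2}E\ge4 .$$
We use two facts about this threshold.

**(F1)** Consider $\frac\mu2(w-B)^2$ with $\mu=1/(2\eta_*T)\le H$ and no noise. Any constant stepsize $\eta\le\eta_*$ keeps the iterates in $[0,B/2]$, so the error is at least $E/128$.

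**(F2)** If $E=\mathcal R(\pi)$ and $\eta_*\le1/H$, the definition of $\mathcal R$ gives $\eta_*\sigma^2\pi(H\eta_*)\ge E/2$. Equivalently, $\eta_*\sigma^2\pi(H\eta_*)/(2H)\ge B^2/\Lambda$.

**The hard function.** Let $\mathcal C=\{(a,b):b\le-a^2/(2B)\}$ and
$$\Psi(u,v)=\max_{(a,b)\in\mathcal C}\Big\{au+bv-\tfrac12(a^2+b^2)\Big\}.$$
This function is convex and nonnegative. Its gradient is the Euclidean projection onto the convex set $\mathcal C$, so it is 1-smooth. For $\gamma>0$, to be chosen later, define the convex, $H$-smooth function
$$f(u,v)=h\Big[\tfrac12u^2+\Psi(u,v-\gamma)+\gamma v\Big].$$
If $(a,b)$ is the projection of $(u,v-\gamma)$, then $\nabla f=h(u+a,\,b+\gamma)$. Since $(0,-\gamma)\in\mathcal C$, the origin minimizes $f$, with $f^*=h\gamma^2/2$. Therefore
$$f(u,v)-f^*\ge h\gamma(v-\gamma/2).\tag{1}$$

**Lemma 1.** *We have $-b\ge a^2/(2B)$ and $b+\gamma\le v$. If $v\le B$, then $\min\{|u|,B\}\le3|a|$.*

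*Proof.* The first claim says that $(a,b)\in\mathcal C$. Optimality of the projection gives $(u-a,\ v-\gamma-b)=\nu\,(a/B,1)$ for some $\nu\ge0$, with $\nu=0$ unless $b=-a^2/(2B)$. This proves the second claim. The third is trivial if $|a|\ge B$. Otherwise $\nu=0$ or $\nu=v-\gamma+a^2/(2B)\le3B/2$, and so $|u|=|a|(1+\nu/B)\le3|a|$. ∎

We perturb the $u$-derivative by $\xi_t\in\mathbb R^M$ in one of two ways.

- **Noise.** All $F_i$ equal $f$, and the $\xi_{t,i}$ are independent and uniform on $\{\pm\sigma\}$.
- **Drift.** There is no noise, and $F_i=f+\xi_iu$ for a constant vector $\xi$ with mean zero and $\|\xi\|=\zeta$.

In both cases the vectors $u_t,v_t\in\mathbb R^M$ of the machines' coordinates obey
$$u_{t+1}=W_t[(1-\theta_t)u_t-\theta_ta_t-\eta_t\xi_t],\qquad v_{t+1}=W_t[v_t-\theta_t(b_t+\gamma\mathbf 1)].\tag{2}$$
By Lemma 1, $v_t\ge0$ entrywise. Define the mean position $m_t=\mathbb E\bar v_t$ and the *push* $p_t=-\theta_t\mathbb E\bar b_t\ge0$. Mixing preserves averages, so
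$$m_{t+1}=m_t+p_t-\gamma\theta_t.\tag{3}$$

For a starting time $t_0$, we compare $u$ with the linear process
$$z_{t_0}=0,\qquad z_{t+1}=W_t[(1-\theta_t)z_t-\eta_t\xi_t].$$
Write $s_{t,i}^2=\mathbb Ez_{t,i}^2$ and $S(t_0,t)=\sum_{t_0\le j<t}\theta_j$.

**Lemma 2.** *Under noise, suppose that $\eta_j\ge\eta_*$ for $t_0\le j<t$ and that $S(t_0,t)\ge1/2$. Then $s_{t,i}^2\ge\eta_*\sigma^2\pi_{t,i}(H\eta_*)/(2H)$.*

*Proof.* Let $\tau_j=2\theta_j=H\eta_j$ for $j\ge t_0$, and $\tau_j=H\eta_*$ for $j<t_0$. Let $L$ be the index of the first success in independent trials with success probabilities $\tau_{t-1},\tau_{t-2},\dots$. Using $(1-\theta_j)^2\ge1-\tau_j$,
$$s_{t,i}^2=\sigma^2\sum_{k=1}^{t-t_0}\eta_{t-k}^2\,r_{t,i}(k)\prod_{j=t-k+1}^{t-1}(1-\theta_j)^2\ \ge\ \frac{\eta_*\sigma^2}H\,\mathbb E\big[r_{t,i}(L)\mathbf 1\{L\le t-t_0\}\big].$$
Both factors in the expectation are non-increasing in $L$, so it is at least the product of their expectations. Since $L$ is stochastically dominated by a geometric variable with parameter $H\eta_*$, we have $\mathbb Er_{t,i}(L)\ge\pi_{t,i}(H\eta_*)$. Finally, $\mathbb P(L\le t-t_0)\ge1-e^{-2S(t_0,t)}\ge1/2$. ∎

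The next lemma turns variance into push. Call a pair $(t,i)$ *good* if $\mathbb Ev_{t,i}\le B/32$.

**Lemma 3.** *Let $t_0<t_1$, with $t_0=0$ in the case of drift. With $c_1=1/2560$,*
$$\sum_{t_0\le t<t_1}p_t\ge\frac{c_1}{BM}\sum_{\substack{(t,i)\text{ good}\\t_0\le t<t_1}}\theta_t\min\{s_{t,i}^2,B^2\}.$$

*Proof.* Let $y$ follow the same recursion as $z$, started from $y_{t_0}=u_{t_0}$. The difference $d=u-y$ satisfies $d_{t_0}=0$ and $d_{t+1}=W_t[(1-\theta_t)d_t-\theta_ta_t]$. By convexity,
$$\|d_{t+1}\|^2\le(1-\theta_t)\|d_t\|^2+\theta_t\|a_t\|^2.$$
Summing over $t_0\le t<t_1$ gives $\sum\theta_t\|d_t\|^2\le\sum\theta_t\|a_t\|^2$.

By Lemma 1, $\mathbf 1\{v\le B\}\min\{y^2,B^2\}\le18a^2+2d^2$ entrywise. Therefore
$$\frac1M\sum_{t,i}\theta_t\,\mathbb E\big[\mathbf 1\{v_{t,i}\le B\}\min\{y_{t,i}^2,B^2\}\big]\le20\sum_t\theta_t\,\mathbb E\|a_t\|^2\le40B\sum_tp_t.\tag{4}$$

Under noise, $z_{t,i}$ is a Rademacher sum, so $\mathbb Ez_{t,i}^4\le3s_{t,i}^4$. The Paley–Zygmund inequality and symmetry give
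$$\mathbb P(z_{t,i}\ge s_{t,i}/2)=\mathbb P(z_{t,i}\le-s_{t,i}/2)\ge3/32.\tag{5}$$
The difference $y_{t,i}-z_{t,i}$ is a function of $u_{t_0}$, so it is independent of $z_{t,i}$. Hence $\mathbb P(|y_{t,i}|\ge s_{t,i}/2)\ge3/32$. Under drift this bound is trivial, because $y=z$ is deterministic.

For a good pair, Markov's inequality gives $\mathbb P(v_{t,i}>B)\le1/32$. Its expectation on the left of (4) is thus at least $\frac1{16}\cdot\frac14\min\{s_{t,i}^2,B^2\}$. ∎

**Proof of Theorem 2.** Take $E=\mathcal R(\underline\pi)$ and
$$\gamma=\frac{c_1B}{16\Lambda},\qquad S_*=\frac B{256\gamma}=160\Lambda,\qquad F(u,v,w)=f(u,v)+\frac h{4S_*}(w-B)^2,$$
with noise on $u$. The minimizer is $(0,0,B)$.

*Step 1. Let $t_1\le T$. If $S=S(t_0,t_1)\ge4\Lambda$ and $m_t\le B/128$ for all $t_0<t<t_1$, then $m_{t_1}\ge m_{t_0}+\gamma S$.*

From $[t_0,t_1)$, discard the times with $\eta_t<\eta_*$. Their $\theta_t$ sum to at most $\Lambda$. Also discard the times with $S(t_0,t)<1/2$. These include $t_0$, and their $\theta_t$ sum to at most $1$. The remaining $\theta_t$ sum to at least $S/2$.

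Consider a remaining time $t$. By monotonicity, all earlier stepsizes are at least $\eta_*$, and in particular $\eta_*\le1/H$. By Lemma 2 and (F2), at least half of the machines have $s_{t,i}^2\ge B^2/\Lambda$. Since $m_t\le B/128$, at least three quarters of the machines are good. So at least a quarter have both properties, and Lemma 3 gives
$$\sum_{t_0\le t<t_1} p_t\ge\frac{c_1}B\cdot\frac14\cdot\frac{B^2}\Lambda\cdot\frac S2=2\gamma S.$$
Now apply (3).

*Step 2. If $t_1\le T$ and $S(0,t_1)\ge S_*$, then $m_{t_1}\ge B/256$.*

If $m_t\le B/128$ for all $t<t_1$, apply Step 1 with $t_0=0$. Otherwise let $t_0<t_1$ be the last time with $m_{t_0}>B/128$. If $S(t_0,t_1)\le S_*$, then (3) gives $m_{t_1}\ge m_{t_0}-\gamma S_*\ge B/256$. If not, Step 1 gives $m_{t_1}\ge m_{t_0}$.

*Step 3.* Suppose the times with $S(0,t)\ge S_*$ carry at least half of the weight $\alpha$. Since $v_t\ge0$, the output has expected $v$-coordinate at least $B/512$. As $\gamma\le B/512$, (1) shows that the error is at least $h\gamma B/1024\ge cE$.

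Otherwise, use the third coordinate. It always satisfies $w_t\le B$, and $w_t\le B/2$ whenever $S(0,t)<S_*$. The output therefore has $w\le3B/4$, and the error is at least $hB^2/(64S_*)\ge cE$. ∎

To replace the median by the mean, we need *all* machines to be good at many times.

**Lemma 4.** *Let $\eta_*\le1/H$, $T\ge M\beta$ and $0<c_0\le1$. Compute $s_{t,i}$ with $t_0=0$ and constant stepsize $\eta_*$, under noise or drift. Suppose that*

- *$\frac1M\sum_is_{t,i}^2\ge c_0B^2/\Lambda$ for all $T/4\le t<T$, and*
- *either $\Lambda\ge M$ or all $s_{t,i}^2\le2B^2$.*

*Then for every constant stepsize $\eta\ge\eta_*$, some instance has error at least $c\,c_0^2E$. Under noise, this instance is homogeneous.*

*Proof.* For $T/4\le t<T$ we have
$$\frac1M\sum_i\min\{s_{t,i}^2,B^2\}\ge\frac{c_0B^2}{2\Lambda}.\tag{6}$$
This is immediate if all $s_{t,i}^2\le2B^2$. If $\Lambda\ge M$, then either no term is truncated, or one term alone contributes $B^2/M\ge B^2/\Lambda$.

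First let $\eta=\eta_*$ and $\theta=h\eta_*$. Since $\theta T=\Lambda\ge4$, we have $T\ge8$. Put $\Pi=\sum_{t<T/2}p_t$. By (2), $v_t\le\theta\sum_{k=1}^t\Phi_{t,k}(-b_{t-k})$ entrywise. A nonnegative vector $q$ has Euclidean norm at most $M\bar q$, so $(\Phi_{t,k}q)_i\le\bar q\,(1+M\|\Phi_{t,k}-J\|_{\rm op})$. Thus, for $t<T/2$,
$$\mathbb Ev_{t,i}\le\Pi+\omega_t,\qquad\omega_t=M\sum_{k=1}^t\|\Phi_{t,k}-J\|_{\rm op}\,p_{t-k},\qquad\sum_{t<T/2}\omega_t\le M\beta\Pi\le T\Pi .$$

The interval $[T/4,T/2)$ contains at least $T/8$ integers, and at most $T/16$ of them have $\omega_t>16\Pi$. If $17\Pi\le B/32$, every machine is good at the others. Lemma 3 and (6) then give $\Pi\ge c_2B$, where $c_2=c_0c_1/32$. The same bound is trivial if $17\Pi>B/32$. So it holds for every $\gamma$.

Choose $\gamma=c_2B/(2\Lambda)$. By (3), $m_t\ge c_2B/2$ for $T/2\le t<T$. The output therefore has expected $v$-coordinate at least $c_2B/8\ge\gamma$. By (1), its error is at least $h\gamma c_2B/16\ge c\,c_0^2E$.

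For $\eta=\rho\eta_*$ with $\rho>1$, replace each $F_i(x)$ by $\rho F_i(x/\rho)$ and keep the same noise. This preserves $\sigma$, $\zeta$ and the minimizer $0$, and it decreases the smoothness constant. The trajectory and the error are both multiplied by $\rho$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 1. For the lower bound take $E=\mathcal R(\bar\pi)$. Stepsizes $\eta\le\eta_*$ are covered by (F1), so let $\eta_*<\eta\le1/H$.

Because the network is fixed, Lemma 2 and (F2) give the first hypothesis of Lemma 4 with $c_0=1$. If $E\le HB^2/M$, then $\Lambda\ge M$. If $\sigma\le HB$, then $s_{t,i}^2\le\eta_*^2\sigma^2/(h\eta_*)\le2B^2$. In either case Lemma 4 applies. ∎

## D Proofs from Section 5

### D.1 Upper bounds

Let $\Xi_t=\frac1M\sum_i\mathbb E|x_t^i-\bar x_t|^2$. Sums over $t$ run from $0$ to $T-1$.

**Lemma 5.** *For any random arrays $Y_t$, each with identical rows,*
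$$\sum_t\Xi_t\le2\eta^2\sigma^2\Gamma T+2\eta^2\beta^2\sum_t\mathbb E\|G_t-Y_t\|^2 .$$

*Proof.* The array with rows $x_t^i-\bar x_t$ equals
$$-\eta\sum_{k=1}^t(\Phi_{t,k}-J)(\xi_{t-k}+G_{t-k}-Y_{t-k}).$$
The noises are orthogonal across times and machines, so their part has second moment at most $\eta^2\sigma^2\Gamma$. For the other part, use the triangle inequality and Young's convolution inequality. ∎

Let $V=\Gamma\sigma^2+\beta^2\zeta^2$ and
$$\eta=\min\Big\{\frac1{10(1+\beta)H},\ \frac{B\sqrt M}{\sigma\sqrt T},\ \Big(\frac{B^2}{HVT}\Big)^{1/3}\Big\}.$$
This choice gives $\frac{B^2}{\eta T}+\frac{\eta\sigma^2}M+H\eta^2V\le C\,\mathcal U_\zeta$.

**Convex case.** Let $\delta_t=\mathbb EF(\bar x_t)-F^*$. Convexity and smoothness give
$$\nabla F_i(x_t^i)\cdot(\bar x_t-x^*)\ge F_i(\bar x_t)-F_i(x^*)-\tfrac H2|x_t^i-\bar x_t|^2,\qquad\mathbb E|\bar G_t|^2\le4H\delta_t+2H^2\Xi_t.$$
Since $\eta\le1/(4H)$, it follows that
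$$\mathbb E|\bar x_{t+1}-x^*|^2\le\mathbb E|\bar x_t-x^*|^2-\eta\delta_t+\frac{\eta^2\sigma^2}M+2\eta H\Xi_t.\tag{7}$$
Comparing the gradients at $x_t^i$, $\bar x_t$ and $x^*$ shows that $\mathbb E\|G_t\|^2\le3H^2\Xi_t+6H\delta_t+3\zeta^2$. Lemma 5 with $Y_t=0$ and $\eta\beta H\le1/10$ then gives
$$2H\sum_t\Xi_t\le\tfrac12\sum_t\delta_t+13H\eta^2VT.$$
Summing (7),
$$\frac1T\sum_t\delta_t\le\frac{2B^2}{\eta T}+\frac{2\eta\sigma^2}M+26H\eta^2V\le C\,\mathcal U_\zeta .$$

**Non-convex case.** Take $\zeta=0$ and let $Y_t$ have rows $\nabla F(\bar x_t)$. Then $\mathbb E\|G_t-Y_t\|^2\le H^2\Xi_t$, so Lemma 5 gives $\sum_t\Xi_t\le4\eta^2\sigma^2\Gamma T$. By smoothness,
$$\mathbb EF(\bar x_{t+1})\le\mathbb EF(\bar x_t)-\frac\eta2\mathbb E|\nabla F(\bar x_t)|^2+\frac{\eta H^2}2\Xi_t+\frac{H\eta^2\sigma^2}{2M}.$$
Summing gives $\epsilon_{\rm nc}\le\frac{2B^2}{\eta T}+\frac{\eta\sigma^2}M+4H\eta^2V\le C\,\mathcal U_0$. ∎

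### D.2 The lower bound in Theorem 4

Write $\lambda=\lambda_2$, so that $\beta=\lambda/(1-\lambda)$. Choose $e$ with $We=\lambda e$, mean zero and $\frac1M\sum_ie_i^2=1$. The next lemma uses nearly parallel rank-one quadratics, as Patel et al. [9] did for local SGD.

**Lemma 6.** *If $T\ge M\beta$, then $\epsilon_{\rm het}\ge c(1+\beta)HB^2/T$.*

*Proof.* On $\frac H{4T}(w-B)^2$, every $\eta\le1/H$ keeps the iterates in $[0,B/2]$, so the error is at least $HB^2/(16T)$.

For the $\beta$ term, assume $\lambda>0$. Put $\phi=\frac14\sqrt{\beta/T}$ and take the noiseless instance
$$F_i(u,v)=\tfrac h2\big(u-\phi e_i(v-B)\big)^2,\qquad F(u,v)=\tfrac h2\big(u^2+\phi^2(v-B)^2\big).$$
Since $\phi|e_i|\le\phi\sqrt M\le1/4$, each $F_i$ is $H$-smooth. All of them are minimized at $(0,B)$.

Let $A_t=\langle e,u_t\rangle$. A gradient step on machine $i$ preserves $\phi e_iu+v$. Mixing preserves $\bar v$ and multiplies $A$ by $\lambda$. Hence $\phi A_{t+1}/\lambda+\bar v_{t+1}=\phi A_t+\bar v_t$. As $1/\lambda=1+1/\beta$,
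$$\bar v_t=-\phi A_t-\frac\phi\beta\sum_{k=1}^tA_k.$$

The quantity $\|\Delta_t\|^2$ starts at $B^2$, and gradient steps do not increase it. Mixing decreases it by at least $(1-\lambda^2)(A_{t+1}/\lambda)^2\ge A_{t+1}^2/\beta$. So $|A_t|\le B$ and $\sum_kA_k^2\le\beta B^2$. By Cauchy–Schwarz,
$$|\bar v_t|\le\phi B\big(1+\sqrt{T/\beta}\big)\le B/2 .$$
The error is therefore at least $h\phi^2B^2/8=\beta HB^2/(256T)$. ∎

Now take $E=\mathcal U_\zeta\le HB^2/M$, with $\eta_*$ and $\Lambda$ as in Appendix C. Then $T\ge M\beta$ and $\Lambda\ge M$. If $H\eta_*>1-\lambda$, then $E<8(1+\beta)HB^2/T$ and Lemma 6 finishes the proof.

So assume $H\eta_*\le1-\lambda$. By (F1) and Lemma 4, it suffices to show that $\frac1M\sum_is_{t,i}^2\ge B^2/(8\Lambda)=E/(32H)$ for $t\ge T/4$, under noise or under drift.

The first term of $\mathcal U_\zeta$ is now at most $E/8$, so one of the other two is at least $E/4$. Substituting $\eta_*=8B^2/(ET)$ gives
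$$\eta_*\sigma^2\Big(\frac1M+H\eta_*\Gamma\Big)\ge\frac E2\qquad\text{or}\qquad H\eta_*^2\beta^2\zeta^2\ge\frac E2 .$$

In the first case, use noise. For $\tau=H\eta_*$ we have $\tau\le1-\lambda_j^2$ for all $j\ge2$, so
$$\bar\pi(\tau)=\frac1M+\frac1M\sum_{j\ge2}\frac{\tau\lambda_j^2}{1-(1-\tau)\lambda_j^2}\ge\frac12\Big(\frac1M+\tau\Gamma\Big).$$
Lemma 2 gives $\frac1M\sum_is_{t,i}^2\ge E/(8H)$.

In the second case, use the drift $\xi=\zeta e$. With $\theta=h\eta_*$,
$$z_t=-\eta_*\zeta\,\lambda\,\frac{1-((1-\theta)\lambda)^t}{1-(1-\theta)\lambda}\,e .$$
For $t\ge T/4$ we have $\theta t\ge1$, so the numerator is at least $1/2$. The denominator is at most $2(1-\lambda)$. Thus $\frac1M\sum_is_{t,i}^2\ge\eta_*^2\zeta^2\beta^2/16\ge E/(32H)$. ∎

### D.3 The lower bound in Theorem 5

Here the piecewise quadratic of Woodworth et al. [15] suffices. Take $E=\mathcal R(\underline\pi)$, $\mu=1/(2\eta_*T)$, $\ell=B\sqrt{H/\mu}$ and
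$$F(u,w)=\tfrac h2\big(u^2+[u]_+^2\big)+\tfrac\mu2(w-\ell)^2,$$
with noise on $u$. This function is $H$-smooth, and $F(0)-F^*=HB^2/2$. If $\eta\le\eta_*$, then $w_t\le\ell/2$ throughout, so $|\nabla F(\bar x_t)|^2\ge\mu^2\ell^2/4=HE/64$.

Let $\eta_*<\eta\le1/H$ and $\theta=h\eta$, so that $\theta T\ge4$ and $T\ge8$. The first recursion in (2) holds with $a_t=[u_t]_+$. Start $z$ at time $0$. For $t\ge T/4$, Lemma 2, (F2) and (5) give
$$\frac1M\sum_i\mathbb E[z_{t,i}]_+\ge q:=\frac{3B}{128\sqrt\Lambda}.$$

The difference $d_t=u_t-z_t$ obeys $d_{t+1}=W_t[(1-\theta)d_t-\theta a_t]$. Hence $d_t\le0$, and so $a_t\ge[z_t]_++d_t$. The numbers $n_t=-\mathbb E\bar d_t=-\mathbb E\bar u_t\ge0$ therefore satisfy
$$n_{t+1}\ge(1-2\theta)n_t+\theta q\qquad\text{for }t\ge T/4.$$
By any time $t\ge T/2$, this recursion has run for at least $T/8$ steps, so $n_t\ge q/4$. Finally, $|\partial_uF|\ge h|u|$, and Jensen's inequality gives
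$$\mathbb E|\nabla F(\bar x_t)|^2\ge h^2q^2/16\ge cHE\qquad\text{for all }T/2\le t<T.$$
Averaging over $t$ and dividing by $H$ gives $\epsilon_{\rm nc}\ge cE$. ∎
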